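# The Value of Optimal Sensors in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse knowledge of an adversary's allocation can change the outcome of a competition for resources. We study General Lotto games in which a publicly known sensor sends one player, the Breaker, one of $n$ signals about the opponent's realized allocation. The Breaker must meet its budget in expectation after each signal. Díaz-García, Paarporn and Marden solved the case of one contest and one threshold. For one contest, we find the value of every deterministic sensor and an equilibrium for any number of thresholds. We then determine a best sensor among all sensors with $n$ signals, including randomized ones. It uses explicit thresholds and is worth exactly as much as multiplying the Breaker's budget by a constant $\kappa_n$, where $\kappa_2=4/3$ and $2-\kappa_n\sim 2\pi^2/n^2$. For equally valued contests whose number tends to infinity, we find the exact limiting value of the best sensors at every positive information rate. In this limit, $1.28$ bits per contest are worth as much as perfect observation, and one bit per contest does not always suffice.

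## I. Introduction

In network defense, bidding and military planning, a decision maker can often learn something about an adversary's commitment before making its own. What it learns is usually coarse, such as an alarm level or a short report, and the adversary adapts to being watched. This raises two questions: how much is a given sensor worth, and what should a sensor of limited resolution measure?

General Lotto games [2], [3] are a standard setting for such questions. Earlier work treats private budgets [4], voluntary disclosure of allocations [5], and sensor networks in the related Colonel Blotto game [6]. In the game with scouts [7], a player sees the exact opposing allocation with some probability and otherwise sees nothing, and its budget is averaged over these two events. Limits on communication have been studied for a helper who describes a random state to a player in a zero-sum game [8]. They have also been studied in auctions, where threshold rules and losses of order $1/n^2$ arise as well [9].

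The closest work is that of Díaz-García, Paarporn and Marden [1], whose model we adopt. There a Breaker learns whether an Attacker's allocation to a single contest exceeds a given threshold. Their main theorem gives the equilibrium payoff in nine cases. They leave open both finer signals and the optimal choice of threshold.

We settle these two problems and then extend the model to many contests. For a single contest, Theorem 2 replaces the nine cases by one formula that holds for every deterministic sensor with finitely many signals. Theorem 3, also for a single contest, finds the optimal thresholds for every number of signals and shows that no other sensor with that many signals does better. Theorem 4 treats one sensor that watches many equally valued contests. It gives an upper bound for every number of contests and shows that the bound is attained in the limit. Thus finitely many signals never match perfect observation on one contest, while a bounded number of bits per contest matches it asymptotically.

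## II. Model

We recall the classic game and then add the sensor.

### A. The General Lotto Game

The Attacker $A$ and the Breaker $B$ compete over $m\ge1$ contests, each worth $1/m$. Their budgets per contest are $X_A,X_B>0$. For $x\in\mathbb R^m_{\ge0}$, let $\bar x$ be the average of its entries. Let $\mathbb F(X)$ be the set of probability laws on $\mathbb R^m_{\ge0}$ with $\mathbb E[\bar x]\le X$. If $A$ allocates $x$ and $B$ allocates $y$, then $B$ receives

$$J(x,y)=\frac1m\sum_{i=1}^m\mathbf 1\{y_i\ge x_i\},$$

and $A$ receives $1-J(x,y)$. In the classic game the players choose laws in $\mathbb F(X_A)$ and $\mathbb F(X_B)$ simultaneously.

**Theorem 1** ([2]). *For $m=1$, the equilibrium payoff of $B$ in the classic game is*

$$G(X_A,X_B)=\begin{cases}\dfrac{X_B}{2X_A},& X_B\le X_A,\\[2mm] 1-\dfrac{X_A}{2X_B},& X_B\ge X_A.\end{cases}$$

### B. General Lotto Games with Finite Information

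A *sensor with $n$ signals* is a Borel map $\sigma$ that assigns to each $x$ a probability vector $\sigma(\cdot\mid x)$ on $\{1,\dots,n\}$. Both players know $\sigma$. Play has three steps.

1. Player $A$ draws $x$ from a law $F_A\in\mathbb F(X_A)$.
2. The sensor draws $s$ from $\sigma(\cdot\mid x)$.
3. Player $B$ sees only $s$ and draws $y$ from a law $F_{B|s}\in\mathbb F(X_B)$.

As in [1], the Breaker's budget applies separately to each signal. For $F_B=(F_{B|1},\dots,F_{B|n})$, its payoff is

$$U_B(F_A,F_B)=\int w\,dF_A,\qquad w(x)=\sum_{s=1}^n\sigma(s\mid x)\,\mathbb E_{y\sim F_{B|s}}[J(x,y)].$$

This game has a value (Lemma 1), denoted $U_B^*(X_A,X_B,\sigma)$. We write $\mathrm{OPT}_m(X_A,X_B,n)$ for its supremum over sensors with $n$ signals.

A sensor is *deterministic* if it reports which cell of a Borel partition $E_1,\dots,E_n$ contains $x$. For $m=1$, a *threshold sensor* has cells $E_j=[\tau_{j-1},\tau_j)$, where $0=\tau_0<\tau_1<\dots<\tau_n=\infty$.

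Our benchmark is *perfect observation*, where the signal is $x$ itself. Its value is $G(X_A,2X_B)$ for every $m$. Indeed, by copying $x$ with probability $\min\{1,X_B/\bar x\}$, the Breaker earns at least $G(\bar x,2X_B)$, which is convex and decreasing in $\bar x$. Conversely, let $z=\max\{X_A,2X_B\}$. The Attacker can put $z$ on every contest with probability $X_A/z$, and nothing otherwise. This holds the Breaker to $1-X_A/z+X_AX_B/z^2=G(X_A,2X_B)$.

## III. Results

Our first result evaluates a given sensor. For $E\subseteq\mathbb R_{\ge0}$ and $L>0$, the *gaps* of $E$ in $(0,L)$ are the connected components of $(0,L)\setminus\overline E$. Let $D(E,L)$ be the sum of their squared lengths. For cells $E_1,\dots,E_n$, put

$$C_s(L)=\frac{L^2-D(E_s,L)}{2L},\qquad C(L)=\max_{1\le s\le n}C_s(L),\qquad h(L)=\min\Big\{1,\frac{X_B}{C(L)}\Big\}.$$

Some cell meets $(0,L)$, so $C(L)>0$.

**Theorem 2.** *Let $m=1$, and let $\sigma$ be deterministic with cells $E_1,\dots,E_n$.*

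*1) The value is*

$$U_B^*(X_A,X_B,\sigma)=\max_{L>X_A}\;h(L)\Big(1-\frac{X_A}{L}\Big).\tag{1}$$

*2) Fix a maximizer $L$. The following strategy is optimal for $B$. After signal $s$, allocate $0$ with probability $1-h(L)$. Otherwise draw $Z$ uniformly from $(0,L)$. If $Z$ lies in a gap of $E_s$, allocate the left endpoint of that gap, and if not, allocate $Z$.*

*3) Suppose $\sigma$ is a threshold sensor. For each $j\ge1$ with $\tau_{j-1}<L$, put*

$$z_j=\min\{\tau_j,L\},\qquad \mu_j=\frac{z_j^2+\tau_{j-1}^2}{2z_j},$$

*and let $H_j$ be the law of $\max\{\tau_{j-1},Z\}$ with $Z$ uniform on $(0,z_j)$. Then $C_j(L)=z_j(1-\mu_j/L)$ for these $j$, and $C_j(L)=0$ for the other cells.*

*Set $H_0=\delta_0$, $\mu_0=0$ and $C_0\equiv X_B$. Call $j\ge0$ active if $C_j(L)=\max\{X_B,C(L)\}$. There are active indices $i,j$, possibly equal, with $\mu_i\le X_A\le\mu_j$. A mixture of $H_i$ and $H_j$ with mean $X_A$ forms an equilibrium with the strategy in item 2.*

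Formula (1) depends only on the closures of the cells, so the value does not depend on which cell contains a threshold. The case of one threshold is [1, Theorem 2].

Our second result optimizes the sensor. By Lemma 4 below, for each $n\ge1$ there is exactly one choice of $r_n\ge0$ and $0=t_0<t_1<\dots<t_n=1$ such that

$$t_{j-1}^2+(1-t_j)^2=r_n^2,\qquad j=1,\dots,n.\tag{2}$$

Define $\kappa_n=1/(1-r_n^2)$.

**Theorem 3.** *Let $m=1$. For all $n\ge1$ and $X_A,X_B>0$,*

$$\mathrm{OPT}_1(X_A,X_B,n)=G(X_A,\kappa_nX_B).$$

*The optimum is attained by the thresholds*

$$\tau_j=2t_j\max\{X_A,\kappa_nX_B\},\qquad j=1,\dots,n-1,\tag{3}$$

*and by no other threshold sensor with $n$ signals. Moreover,*

$$2\cos^2\frac{\pi}{n+2}\le\kappa_n\le2\cos^2\frac{\pi}{n+4}.\tag{4}$$

For $n=2$ we have $t_1=r_2=1/2$ and $\kappa_2=4/3$. The optimal threshold in the model of [1] is therefore $\max\{X_A,4X_B/3\}$. By (4), $\kappa_n<2$ and $2-\kappa_n\sim2\pi^2/n^2$.

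Our third result concerns many contests. For $R\ge0$, $p\in(0,1]$ and $\beta>0$, define

$$g(z)=\ln\int_0^1e^{zt}\,dt,\qquad \Lambda_p(\beta)=g(\beta)-g((1-p)\beta),\qquad W_R(p)=\inf_{\beta>0}\frac{R+\Lambda_p(\beta)}{\beta}.$$

Let $\Phi_R$ be the largest convex function on $[0,\infty)$ such that $\Phi_R(0)\le1$ and $\Phi_R(\rho)\le W_R(1/\rho)$ for all $\rho\ge1$. The rate $R$ is measured in nats per contest.

**Theorem 4.** *Consider $m$ equally valued contests and budgets $X_A,X_B>0$.*

*1) If $n\le e^{mR}$, then $\mathrm{OPT}_m(X_A,X_B,n)\le\Phi_R(X_A/X_B)$.*

*2) For every $R>0$,*

$$\lim_{m\to\infty}\mathrm{OPT}_m\big(X_A,X_B,\lfloor e^{mR}\rfloor\big)=\Phi_R(X_A/X_B).$$

**Corollary 1.** *In the setting of Theorem 4, let*

$$R^*=\sup_{1/2\le p\le1,\ \beta>0}\Big\{\beta\Big(1-\frac1{4p}\Big)-\Lambda_p(\beta)\Big\}.$$

*1) If $R\ge R^*$, the limit in Theorem 4 equals the perfect-observation value $G(X_A,2X_B)$. If $0<R<R^*$ and $X_A\le2X_B$, it is strictly smaller.*

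*2) We have $0.74<R^*\le\ln(1+\sqrt2)$. Thus $R^*$ lies between $1.06$ and $1.28$ bits.*

*3) For all $m$ and $n$, $\ \mathrm{OPT}_m(X_A,X_B,n)\le G(X_A,X_B)+\sqrt{(\ln n)/(6m)}$.*

## IV. Numerical Examples

For one threshold $\tau$, Theorem 2 gives

$$C(L)=\begin{cases}L/2,&L\le\tau,\\ \tau-\tau^2/(2L),&\tau\le L\le2\tau,\\ (L^2-\tau^2)/(2L),&L\ge2\tau.\end{cases}$$

The nine expressions of [1, Theorem 2] are the values of the objective in (1) at the following points.

| Case in [1] | $L$ |
|---|---|
| I | $2X_B$ |
| II | $2X_A$ |
| III, VI | $2\tau$ |
| IV, VII, IX | $X_A+\sqrt{X_A^2-\tau^2}$ |
| V | $\tau^2/(2\tau-2X_B)$ |
| VIII | $X_B+\sqrt{X_B^2+\tau^2}$ |

The example in [1] has $X_A=7$, $X_B=10$ and $\tau=13$, with payoff $0.7349$. For the same budgets, Theorem 3 gives the following optimal designs.

| Signals | Multiplier | Thresholds | Payoff of $B$ |
|---|---|---|---|
| 1 | $1$ | none | 0.6500 |
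| 2 | $4/3$ | 13.33 | 0.7375 |
| 3 | $(5+4\sqrt2)/7$ | 12.61, 17.84 | 0.7701 |
| 4 | $64/39$ | 12.31, 16.41, 20.51 | 0.7867 |
| perfect observation | $2$ | – | 0.8250 |

With many contests, $1.28$ bits per contest give $0.825$ in the limit. In contrast, a single bit about $10^4$ contests gives less than $0.654$.

## V. Analysis

The argument has four steps. All proofs are in the Appendix.

- For one contest, we show that any positive guarantee of the Breaker is certified by a line below its winning probability $w$.
- We compute the exact cost of staying above a line on an arbitrary set. This gives Theorem 2.
- We show that intervals minimize the largest such cost among all covers by $n$ sets. This gives Theorem 3.
- For many contests, one pair of integral identities gives both an Attacker strategy and a matching code for the sensor. This gives Theorem 4.

### A. Reduction to Linear Guarantees

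**Lemma 1.** *For every $m$ and every sensor with finitely many signals,*

$$\max_{F_B}\inf_{F_A}U_B=\inf_{F_A}\max_{F_B}U_B.$$

For a fixed sensor and Breaker strategy, define the *guarantee* against budget $a\ge0$ by

$$v(a)=\inf_{F\in\mathbb F(a)}\int w\,dF.$$

It takes values in $[0,1]$. It is convex, because mixing two Attacker strategies mixes both their costs and their payoffs.

**Lemma 2.** *Let $m=1$ and $v(X_A)>0$. There are $h\in(0,1]$ and $L>X_A$ such that $v(X_A)=h(1-X_A/L)$ and $w(x)\ge h(1-x/L)$ for all $x\ge0$.*

### B. The Cost of a Signal

**Lemma 3.** *Let $E\subseteq\mathbb R_{\ge0}$, $L>0$ and $h\in(0,1]$. Among random allocations $y\ge0$ with $\mathbb P(y\ge x)\ge h(1-x/L)$ for all $x\in E$, the least possible mean is*

$$h\,\frac{L^2-D(E,L)}{2L}.$$

*It is attained by the rule in Theorem 2, item 2, with $E$ and $h$ in place of $E_s$ and $h(L)$.*

The Breaker therefore plays a uniform strategy, as in [2], and uses the signal only to remove spending that cannot affect the outcome. The Attacker's laws $H_j$ consist of an atom followed by a uniform part. This shape is known from games with favoritism [10], [11], which [1] uses for its upper cell.

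### C. Optimal Covers of an Interval

**Lemma 4.** *For each $n\ge1$, system (2) has exactly one solution, and (4) holds. If $u_0,\dots,u_n\in[0,1]$ satisfy $u_0=0$, $u_n=1$ and $u_{j-1}^2+(1-u_j)^2\ge r_n^2$ for all $j$, then $u_j=t_j$ for all $j$.*

**Lemma 5.** *If $E_1\cup\dots\cup E_n\supseteq[0,L]$, then $D(E_s,L)\le r_n^2L^2$ for some $s$.*

Lemma 5 is the main step toward Theorem 3, since the sets need not be intervals. Its proof constructs a measure of total mass $n$ under which every set with $D(E,L)>r_n^2L^2$ has mass less than one.

### D. Sensors for Many Contests

The function $g$ is convex with $g(0)=0$. For $z\ge0$ we have $1/2\le g'(z)\le1$, since $g'(z)$ is the mean of the density proportional to $e^{zt}$ on $[0,1]$. Hence $0\le p\Lambda_1(\beta)\le\Lambda_p(\beta)\le p\beta$, and

$$0\le pW_R(1)\le W_R(p)\le p,\qquad 0\le\Phi_R(\rho)\le\min\{1,1/\rho\}.\tag{5}$$

Being bounded and convex on $[0,\infty)$, the function $\Phi_R$ is nonincreasing.

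**Lemma 6.** *Fix $p\in(0,1]$ and $\beta>0$, and put $q=1-p$. Let $P$ have density $e^{q\beta t-g(q\beta)}$ on $(0,1)$, and let $Q=q\delta_0+pP$. Define*

$$\ell(t,z)=\mathbf 1\{t\le z\}-z+pt,\qquad k(t,z)=e^{\beta\ell(t,z)-\Lambda_p(\beta)}.$$

*Then $\int k(t,z)P(dt)\le1$ for all $z\ge0$, with equality for $z\le1$. Also $\int k(t,z)Q(dz)=1$ for all $t\in(0,1)$.*

Exponential kernels of this form are the usual optimal test channels of rate-distortion theory [12]. The useful feature here is that $Q$ is a thinned copy of $P$. The coupling can therefore be expressed through ranks and applied to any allocation. Below, $I$ denotes mutual information in nats.

**Lemma 7.** *For all $R,\rho,\varepsilon>0$ there are random variables $U,V$, each uniform on $(0,1)$, with $I(U;V)\le R$ and $\mathbb P(\rho V\le U)\ge\Phi_R(\rho)-\varepsilon$.*

To turn this coupling into a sensor, we use a form of Berger's type covering lemma [12]. Its standard proof is included for completeness.

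**Lemma 8.** *Let $\mathcal X$ be a finite set, $0<R'<R$ and $\delta>0$. For all large $m$ there is $\mathcal C\subseteq\mathcal X^m$ with $|\mathcal C|\le e^{mR}$ and the following property. Let $x\in\mathcal X^m$, and let $\Pi$ be a law on $\mathcal X^2$ with $I(\Pi)\le R'$ whose first marginal is the empirical law of $x$. Then for some $y\in\mathcal C$, the empirical law of the pairs $(x_i,y_i)$ is within $\ell^1$-distance $\delta$ of $\Pi$.*

## VI. Conclusion

On one contest, the best public sensor with $n$ signals uses thresholds and acts as a budget multiplier $\kappa_n<2$ that does not depend on the budgets. On many equally valued contests, the limiting value at rate $R$ is $\Phi_R(X_A/X_B)$, and it reaches the perfect-observation value at a finite rate. We have not determined the exact optimum for a fixed $m\ge2$. Unequal contest values and sensors whose design is hidden from the Attacker are also left for future work.

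## Appendix

### A. Proof of Lemma 1

We use the following case of Fan's minimax theorem [13]. Let $K$ be a compact Hausdorff convex set and $Y$ a convex set. If $f:K\times Y\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_K\inf_Yf=\inf_Y\max_Kf$.

The set $\mathbb F(X_B)$ is tight by Markov's inequality and is weakly closed. So $K=\mathbb F(X_B)^n$ is compact, convex and metrizable. The sets $\{y:y_i\ge x_i\}$ are closed, so $w(x)$ is upper semicontinuous in $F_B$ by the portmanteau theorem. Since $0\le w\le1$, the reverse Fatou lemma gives the same property for $U_B$. Finally, $U_B$ is affine in each strategy. ∎

### B. Proof of Lemma 2

Point masses show that $v(x)\le w(x)$, and Markov's inequality gives $w(x)\le X_B/x$. Take a supporting line of the convex function $v$ at $X_A$. It is positive at $X_A$, while $v(x)\to0$ as $x\to\infty$, so its slope is negative. It therefore has the form $h(1-x/L)$ with $h>0$ and $L>X_A$. It lies below $v\le w$, and $h\le v(0)\le1$. ∎

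### C. Proof of Lemma 3

Let $S(x)=\mathbb P(y\ge x)$. This function is nonincreasing and upper semicontinuous. Hence the inequality $S(x)\ge h(1-x/L)$ extends to $\overline E$. It also holds trivially at $L$.

On a gap $(a,b)$ we thus have $S(x)\ge S(b)\ge h(1-b/L)$. The integral of this bound over the gap is smaller than that of the line by $h(b-a)^2/(2L)$. Summing over the gaps gives

$$\mathbb E[y]\ge\int_0^LS(x)\,dx\ge\frac{hL}2-\frac{hD(E,L)}{2L}.$$

In the stated rule, rounding down within $(a,b)$ lowers the mean by exactly $h(b-a)^2/(2L)$. So the rule has the stated mean. If $x\in E$ and $Z\ge x$, the rounded value is still at least $x$, because $x$ lies in no gap. Thus $\mathbb P(y\ge x)\ge h(1-x/L)$ on $E$. ∎

### D. Proof of Lemma 4

For $n=1$ we have $r_1=0$ and $\kappa_1=1$, and all claims are immediate. Let $n\ge2$.

*1) Existence.* Define the nondecreasing map

$$T_r(t)=1-\sqrt{\max\{r^2-t^2,0\}},\qquad t\in[0,1],$$

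and write $T_r^j$ for its iterates. The function $r\mapsto T_r^{n-1}(0)-r$ is continuous and equals $1$ at $r=0$. It is negative at $r=1/\sqrt2$, because $T_r$ then fixes $1/2$. So it has a root $r\in(0,1/\sqrt2)$.

Since $t^2+(1-t)^2\ge1/2>r^2$, we have $T_r(t)>t$ for $t<1$. Also $T_r(1)=1$. The points $t_j=T_r^j(0)$ therefore increase strictly up to $t_{n-1}=r$, and $t_n=1$. They satisfy (2).

*2) Uniqueness.* Let $(r,t)$ be any solution of (2), and let $(u_j)$ satisfy the inequalities of the lemma with this $r$. If $u_{j-1}\le t_{j-1}$, then

$$(1-u_j)^2\ge r^2-t_{j-1}^2=(1-t_j)^2,$$

so $u_j\le t_j$. In the same way, $u_j\ge t_j$ implies $u_{j-1}\ge t_{j-1}$. Induction from both ends gives $u=t$. Given two solutions of (2), take for $u$ the one with the larger $r$. This shows that they coincide.

*3) The bounds.* We use an exact version of the arctangent estimate for iterations near a tangency, familiar from the study of intermittency [14]. Put

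$$\gamma=\sqrt{1-2r_n^2},\qquad\varphi=\arctan\gamma,\qquad a_j=2t_j-1,\qquad d_j=t_j-t_{j-1}.$$

Then $\kappa_n=2/(1+\gamma^2)=2\cos^2\varphi$. From $1-r_n=t_1\le t_{n-1}=r_n$ we get $r_n\ge1/2$. Hence $1-d_j=t_{j-1}+(1-t_j)\ge r_n\ge1/2$.

Equation (2) is equivalent to $\gamma^2+a_{j-1}a_j=2d_j(1-d_j)$, and this quantity is positive. The subtraction formula for the arctangent gives

$$\arctan\frac{a_j}\gamma-\arctan\frac{a_{j-1}}\gamma=\arctan\frac{\gamma}{1-d_j}.$$

The left sides sum to $2\arctan(1/\gamma)=\pi-2\varphi$. Each right side is at least $\varphi$. By concavity it is at most $\varphi/(1-d_j)\le(1+2d_j)\varphi$. Since $\sum_jd_j=1$, we obtain $(n+2)\varphi\le\pi\le(n+4)\varphi$, which is (4). ∎

### E. Proof of Lemma 5

The case $n=1$ is trivial. Let $n\ge2$. After scaling and taking closures, we may assume that $L=1$ and that the sets are closed subsets of $[0,1]$. Write $r=r_n$, $T=T_r$ and $c=r/\sqrt2<1/2$. Let $|\cdot|$ denote Lebesgue measure.

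*1) An invariant measure.* We have $T(c)=1-c$. On $[0,c]$, the derivative $T'(t)=t/\sqrt{r^2-t^2}$ increases from $0$ to $1$. For $t\in[0,1]$, define

$$\chi(t)=T'(\min\{t,c\}),\qquad f_0(t)=\prod_{i=0}^{n-1}\chi(T^i(t)),\qquad f(t)=f_0(\min\{t,1-t\}).$$

The function $f_0$ is continuous, nondecreasing, positive on $(0,1]$, and equal to $1$ on $[c,1]$. So $f$ is positive on $(0,1)$, is a nonincreasing function of $|t-1/2|$, and agrees with $f_0$ on $[0,1-c]$.

By monotonicity $T^n\equiv1$, and hence $f_0(t)=\chi(t)f_0(T(t))$. For $t\le c$ we have $T(t)\le1-c$, so

$$f(t)=T'(t)f(T(t)),\qquad 0\le t\le c.$$

Thus $\int_a^{T(a)}f$ is constant for $a\in[0,c]$. For $a\in[c,r]$, reflection about $1/2$ maps $[a,T(a)]$ to $[a',T(a')]$, where $a'=\sqrt{r^2-a^2}\in[0,c]$. The integral is therefore constant on all of $[0,r]$.

Let $\nu$ be the measure with density $f$ divided by this constant. Then

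$$\nu([a,T(a)])=1\quad(0\le a\le r),\qquad \nu([0,1])=\sum_{j=1}^n\nu([t_{j-1},t_j])=n.$$

*2) Compression to an interval.* Let $E\subseteq[0,1]$ be closed and nonempty, with $D(E,1)>r^2$. Let $x_0$ be a point of $E$ nearest to $1/2$. Put

$$a=|[0,x_0]\setminus E|,\qquad b=1-|[x_0,1]\setminus E|.$$

The gaps to the left of $x_0$ have total length $a$, and those to the right have total length $1-b$. Therefore

$$a^2+(1-b)^2\ge D(E,1)>r^2.\tag{6}$$

The map $M(x)=a+|E\cap[0,x]|$ carries Lebesgue measure on $E$ to Lebesgue measure on $[a,b]$. It is nondecreasing and $1$-Lipschitz, and it fixes $x_0$. So $M(x)$ lies between $x_0$ and $x$. For $x\in E$, the choice of $x_0$ then gives $|M(x)-1/2|\le|x-1/2|$. Hence $f(M(x))\ge f(x)$ on $E$, and $\nu(E)\le\nu([a,b])$.

*3) Conclusion.* If $a\le r$, then (6) gives $b<T(a)$, so $\nu([a,b])<1$. If $a>r$, then $\nu([a,b])<\nu([r,1])=1$. Every closed set with $D(E,1)>r^2$ thus has $\nu(E)<1$. Since $\nu([0,1])=n$, no $n$ such sets cover $[0,1]$. ∎

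### F. Proof of Lemma 6

Recall that $e^{g(\beta)}=(e^\beta-1)/\beta$. For $z\in[0,1]$,

$$\int k(t,z)P(dt)=e^{-g(\beta)-\beta z}\Big[e^\beta\int_0^ze^{\beta t}dt+\int_z^1e^{\beta t}dt\Big]=e^{-g(\beta)}\,\frac{e^\beta-1}\beta=1.$$

For $z>1$ we have $k(t,z)\le k(t,1)$. Next, for $t\in(0,1)$,

$$\int k(t,z)Q(dz)=e^{p\beta t-g(\beta)}\Big[qe^{g(q\beta)}+p\int_0^te^{-p\beta z}dz+pe^\beta\int_t^1e^{-p\beta z}dz\Big].$$

Multiplied by $\beta$, the bracket equals

$$(e^{q\beta}-1)+(1-e^{-p\beta t})+(e^{\beta-p\beta t}-e^{q\beta})=e^{-p\beta t}(e^\beta-1).$$

So the integral is $1$. ∎

### G. Proof of Lemma 7

Fix $p\in(0,1]$. By Lemma 6, $k(t,z)P(dt)Q(dz)$ is the law of a pair $(\xi,\eta)$ with marginals $P$ and $Q$. Let $\omega_\beta=\mathbb P(\xi\le\eta)$. Since $\mathbb E\eta=p\,\mathbb E\xi$,

$$I_\beta:=I(\xi;\eta)=\mathbb E\ln k(\xi,\eta)=\beta\omega_\beta-\Lambda_p(\beta).$$

This is continuous in $\beta$, and $0\le I_\beta\le\beta$. If $I_\beta=R$ for some $\beta$, then $\omega_\beta\ge W_R(p)$ for that $\beta$. Otherwise $I_\beta<R$ for all $\beta$, and

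$$\omega_\beta\ge\Lambda_p(\beta)/\beta\ge W_R(p)-R/\beta.$$

In both cases we can choose $\beta$ with $I_\beta\le R$ and $\omega_\beta\ge W_R(p)-\varepsilon$.

Put $U'=P((\xi,1))$. If $\eta>0$, put $V'=pP((\eta,1))$. If $\eta=0$, draw $V'$ independently and uniformly from $(p,1)$. Both variables are uniform on $(0,1)$, and $I(U';V')\le R$ by data processing. The events $\{V'\le pU'\}$ and $\{\xi\le\eta\}$ agree almost surely.

For $\rho\ge1$, take $p=1/\rho$ and $(U,V)=(U',V')$. The claim follows from $\Phi_R(\rho)\le W_R(1/\rho)$.

For $\rho<1$, take $p=\rho$ and $V=1-U'$. Let $U=\rho-V'$ if $V'<\rho$, and $U=V'$ otherwise. These variables are uniform, and $I(U;V)\le R$. The inequality $\rho V\le U$ holds on the disjoint events $\{V'\ge\rho\}$ and $\{V'\le\rho U'\}$. By (5) and convexity of $\Phi_R$,

$$\mathbb P(\rho V\le U)+\varepsilon\ge1-\rho+W_R(\rho)\ge1-\rho+\rho W_R(1)\ge\Phi_R(\rho).\qquad∎$$

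### H. Proof of Lemma 8

Let $d=|\mathcal X|^2$ and fix $R''\in(R',R)$. A *type* is a law whose entries are multiples of $1/m$. Rounding each row of $\Pi$ gives a type $\Pi'$ with the same first marginal and $\|\Pi-\Pi'\|_1\le d/m$. For large $m$ we have $d/m\le\delta$, and $I(\Pi')\le R''$ by uniform continuity. It thus suffices to realize exactly every type $\Pi'$ with $I(\Pi')\le R''$, for every $x$ with the matching marginal.

There are at most $(m+1)^d$ types on $\mathcal X^2$. A type of entropy $H$ on at most $d$ letters is realized by between $(m+1)^{-d}e^{mH}$ and $e^{mH}$ sequences [15, Theorem 11.1.3]. Draw $y$ uniformly among the sequences whose type is the second marginal of $\Pi'$. By symmetry and these bounds, $(x,y)$ has type $\Pi'$ with probability at least $(m+1)^{-d}e^{-mR''}$.

For each $\Pi'$, draw $N=\lceil2dm(m+1)^de^{mR''}\rceil$ such sequences independently. A given pair $(x,\Pi')$ is missed with probability at most $e^{-2dm}$. There are at most $|\mathcal X|^m(m+1)^d<e^{2dm}$ pairs, so some outcome misses none. It uses at most $(m+1)^dN$ sequences, which is at most $e^{mR}$ for large $m$. ∎

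### I. Proof of Theorem 2

*1) The value and the Breaker's strategy.* Let $L>X_A$. By Lemma 3, the strategy in item 2 costs $h(L)C_s(L)\le X_B$ after signal $s$, and it gives $w(x)\ge h(L)(1-x/L)$ for all $x$. It therefore guarantees $h(L)(1-X_A/L)>0$.

Conversely, take an optimal Breaker strategy from Lemma 1, and take $(h,L)$ from Lemma 2. For $x\in E_s$ we have $w(x)=\mathbb P_{y\sim F_{B|s}}(y\ge x)$. Lemma 3 gives $hC_s(L)\le X_B$ for every $s$, so $h\le h(L)$. The value is thus at most $h(L)(1-X_A/L)$ for this $L$. This proves items 1 and 2, including attainment of the maximum.

*2) Active indices.* If $\tau_{j-1}\ge L$, then $D(E_j,L)=L^2$. Otherwise $D(E_j,L)=\tau_{j-1}^2+(L-z_j)^2$. This gives the stated formulas for $C_j$, which is continuous in $L$. Set $z_0=X_B$, so that $C_0=z_0(1-\mu_0/L)$ as well.

Use the variable $\lambda=1/L$. For $j\ge1$,

$$C_j=\begin{cases}\dfrac1{2\lambda}-\dfrac{\lambda\tau_{j-1}^2}2,&\tau_{j-1}<L\le\tau_j,\\[2mm] \tau_j-\dfrac{\lambda(\tau_j^2+\tau_{j-1}^2)}2,&L\ge\tau_j.\end{cases}$$

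So $dC_j/d\lambda=-z_j\mu_j$ wherever $C_j>0$. This includes $L=\tau_j$ and $j=0$. It follows that

$$\frac{d}{d\lambda}\,\frac{1-\lambda X_A}{C_j}=\frac{z_j(\mu_j-X_A)}{C_j^2}.$$

Near the maximizer, the objective in (1) is the minimum of $X_B(1-\lambda X_A)/C_j$ over the indices that are active at the maximizer. If all active $\mu_j$ were strictly on one side of $X_A$, a small change in $\lambda$ would increase the objective. Hence there are active $i,j$ with $\mu_i\le X_A\le\mu_j$.

*3) The Attacker's strategy.* The law $H_j$ has mean $\mu_j$. For $j\ge1$ it always produces signal $j$, and $H_j([0,y])\le y/z_j$ for all $y\ge0$. So every Breaker strategy earns at most $X_B/z_j$ against it. The same bound holds for $j=0$, where it equals $1$.

For active $j$ we have $h(L)=X_B/C_j(L)$, which means

$$X_B/z_j=h(L)(1-\mu_j/L).$$

A mixture of active laws with mean $X_A$ therefore holds the Breaker to $h(L)(1-X_A/L)$, the value of the game. ∎

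### J. Proof of Theorem 3

Define $\psi(L)=(1-X_A/L)\min\{1,2\kappa_nX_B/L\}$ for $L>X_A$. This function increases strictly up to $L^*=2\max\{X_A,\kappa_nX_B\}$ and then decreases strictly. Its maximum is $G(X_A,\kappa_nX_B)$.

*1) Upper bound.* Fix any sensor with $n$ signals and any Breaker strategy with $v(X_A)>0$. Take $(h,L)$ from Lemma 2. Let $S_s(x)=\mathbb P_{y\sim F_{B|s}}(y\ge x)$. Since $w\le\max_sS_s$, the sets

$$\{x\in[0,L]:S_s(x)\ge h(1-x/L)\},\qquad s=1,\dots,n,$$

cover $[0,L]$. Lemmas 5 and 3 give $X_B\ge hL(1-r_n^2)/2=hL/(2\kappa_n)$. Hence $v(X_A)\le\psi(L)\le G(X_A,\kappa_nX_B)$.

*2) Attainment.* For the thresholds (3), equation (2) gives $C_j(L^*)=L^*/(2\kappa_n)$ for $j=1,\dots,n$. By (1), their value is at least $\psi(L^*)$.

*3) Uniqueness.* Consider an optimal threshold sensor. By Lemma 5, $C(L)\ge L/(2\kappa_n)$, so the objective in (1) is at most $\psi(L)$. Its maximizer must therefore be $L^*$, with $h(L^*)=2\kappa_nX_B/L^*$. This forces $C(L^*)\le L^*/(2\kappa_n)$.

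The numbers $u_j=\min\{\tau_j/L^*,1\}$ then satisfy $u_{j-1}^2+(1-u_j)^2\ge r_n^2$. Lemma 4 gives $u_j=t_j$, which is (3). The same lemma gives (4). ∎

### K. Proof of Theorem 4

By scaling, assume $X_B=1$.

*1) Upper bound.* Fix a sensor with $n\le e^{mR}$ signals and a Breaker strategy. Fix $p\in(0,1]$ and $\beta>0$. Let $\xi_1,\dots,\xi_m$ be independent with the law $P$ of Lemma 6. The Attacker plays $x_i=L\xi_i$, where $L=1/(p\,\mathbb E\xi_1)$. This strategy lies in $\mathbb F(1/p)$.

Draw $y^j\sim F_{B|j}$ for $j=1,\dots,n$ in advance, independently of $(x,s)$. The Breaker then plays $y^s$, whose average entry has expectation at most $1$. Put

$$Z_j=\sum_{i=1}^m\ell(\xi_i,y_i^j/L).$$

The choice of $L$ gives $\mathbb EZ_s\ge mU_B$. Conditioning on $y^j$ and applying Lemma 6 in each coordinate gives $\mathbb Ee^{\beta Z_j}\le e^{m\Lambda_p(\beta)}$. By Jensen's inequality,

$$e^{\beta mU_B}\le\mathbb Ee^{\beta Z_s}\le\sum_{j=1}^n\mathbb Ee^{\beta Z_j}\le e^{m(R+\Lambda_p(\beta))}.$$

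Taking the infimum over $\beta$ shows that $v(1/p)\le W_R(p)$. Since $v$ is convex and $v(0)\le1$, we conclude that $v\le\Phi_R$. This proves item 1.

*2) Construction of a sensor.* Fix $R'\in(0,R)$ and an integer $K\ge1$. Put

$$\varepsilon=1/K,\qquad\mathcal X=\{0,\varepsilon,2\varepsilon,\dots,K^2\},\qquad\delta=\varepsilon/K^2.$$

For large $m$, take $\mathcal C$ from Lemma 8 as the set of signals. After signal $y\in\mathcal C$, the Breaker allocates $y$ with probability $1/\max\{1,\bar y\}$, and nothing otherwise. This is admissible. Given $x$, the sensor sends the signal with the highest expected payoff against $x$, breaking ties in a fixed order. This rule is Borel. We claim that

$$w(x)\ge\Phi_{R'}(\bar x+\varepsilon)-4\varepsilon\qquad\text{for every }x.\tag{7}$$

If $\bar x>K$, the right side is negative by (5). Suppose $\bar x\le K$, and put

$$\rho=\bar x+\varepsilon,\qquad\hat x_i=\min\{\varepsilon\lceil x_i/\varepsilon\rceil,K^2\}.$$

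The average of $\hat x$ is at most $\rho$. By Markov's inequality, $\hat x_i\ge x_i$ for all but at most $\varepsilon m$ indices.

Let $\theta(u)$ be the $\lceil mu\rceil$-th largest entry of $\hat x$ for $0<u\le1$, and let $\theta(u)=0$ for $u>1$. This function is nonincreasing. Take $(U,V)$ from Lemma 7 with parameters $R',\rho,\varepsilon$, and let $\Pi$ be the law of $(\theta(U),\theta(\rho V))$. Its first marginal is the empirical law of $\hat x$, and $I(\Pi)\le R'$ by data processing. Moreover,

$$\mathbb E\,\theta(\rho V)=\frac1\rho\int_0^\rho\theta(u)\,du\le1,\qquad \mathbb P\big(\theta(\rho V)\ge\theta(U)\big)\ge\Phi_{R'}(\rho)-\varepsilon.$$

Lemma 8 now gives $y\in\mathcal C$ with $\bar y\le1+\varepsilon$ and $J(\hat x,y)\ge\Phi_{R'}(\rho)-2\varepsilon$. Replacing $\hat x$ by $x$ loses at most $\varepsilon$. After signal $y$, the Breaker allocates $y$ with probability at least $1-\varepsilon$, which loses at most another $\varepsilon$. This proves (7).

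*3) Passing to the limit.* Since $\Phi_{R'}$ is convex and nonincreasing, (7) and Jensen's inequality give

$$\liminf_{m\to\infty}\mathrm{OPT}_m\big(X_A,1,\lfloor e^{mR}\rfloor\big)\ge\Phi_{R'}(X_A+\varepsilon)-4\varepsilon.$$

Let $K\to\infty$, using continuity of $\Phi_{R'}$ at $X_A>0$. Since $\Lambda_p\ge0$, we have $W_{R'}\ge(R'/R)W_R$, and hence $\Phi_{R'}\ge(R'/R)\Phi_R$. Letting $R'\uparrow R$ and using item 1 proves item 2. ∎

### L. Proof of Corollary 1

For $p<1$, the definition of $\Lambda_p$ gives

$$p\beta-\Lambda_p(\beta)=-\ln(1-p)+\ln\frac{1-e^{-(1-p)\beta}}{1-e^{-\beta}}\le-\ln(1-p).\tag{8}$$

*1) Item 2.* Taking $(p,\beta)=(3/5,8)$ in the definition of $R^*$ and using the equality in (8),

$$R^*>\ln\tfrac52-\tfrac2{15}+\ln(1-e^{-3.2})>0.916-0.134-0.042=0.74.$$

Let $p_0=2-\sqrt2$, so that $-\ln(1-p_0)=\ln(1+\sqrt2)$. For $p\le p_0$, the inequality $1-1/(4p)\le p$ and (8) bound the objective by $\ln(1+\sqrt2)$.

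For $p>p_0$, the bound $g'\ge1/2$ gives $\Lambda_p(\beta)\ge\Lambda_{p_0}(\beta)+(p-p_0)\beta/2$. Also $1-1/(4p)\le(p+p_0)/2$, because $p/2+1/(4p)\ge1/\sqrt2$. The objective is then at most $p_0\beta-\Lambda_{p_0}(\beta)\le\ln(1+\sqrt2)$.

*2) Item 1.* Let $\Gamma(\rho)=G(\rho,2)$. This equals $1-\rho/4$ on $[0,2]$ and $1/\rho$ on $[2,\infty)$, so it is convex and differentiable. By (5) and convexity, $\Phi_R\le\Gamma$.

Suppose $R\ge R^*$. For $p\ge1/2$, the definition of $R^*$ gives $W_R(p)\ge\Gamma(1/p)$. For $p\le1/2$, (8) and $R>\ln2$ give $W_R(p)\ge p=\Gamma(1/p)$. Hence $\Phi_R=\Gamma$.

Suppose $R<R^*$. Then $\Phi_R(\rho_0)\le W_R(1/\rho_0)<1-\rho_0/4$ for some $\rho_0\in[1,2]$. If $\Phi_R$ and $\Gamma$ agreed at a point of $(0,2]$, a supporting line of $\Phi_R$ there would also support $\Gamma$. That line would be $\rho\mapsto1-\rho/4$, which contradicts the inequality at $\rho_0$.

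*3) Item 3.* We have $g(z)=z/2+\ln\frac{\sinh(z/2)}{z/2}$, so $z/2\le g(z)\le z/2+z^2/24$. Therefore

$$W_R(p)\le\frac p2+\inf_{\beta>0}\Big(\frac R\beta+\frac\beta{24}\Big)=\frac p2+\sqrt{R/6}.$$

This gives $\Phi_R(\rho)\le G(\rho,1)+\sqrt{R/6}$ for $\rho\ge1$, and convexity extends the bound to $\rho<1$. Apply item 1 of Theorem 4 with $R=(\ln n)/m$. ∎
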